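# Lower Bounds for Parallel Composition in HyperATL\*

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the temporal logic HyperATL\*, a coalition can play in several copies of a system at once. We show that this parallel composition cannot be traded for nested quantification. For every $n\ge 2$, no formula that composes fewer than $n$ copies at a time expresses that an agent can keep the outputs of $n$ copies equal. This holds with arbitrary nesting and time shifts, already on finite turn-based systems with two agents and one proposition. Simulation security likewise requires parallel composition. These two bounds concern formulas evaluated without the stuttering scheduler that is used to model asynchrony. With the scheduler, we prove two further bounds: some two-copy formula has no equivalent without parallel composition, and the bisimulation variant of simulation security is not expressible with any number of copies. The proofs use multiparty communication complexity, pebbling and nested simulations.

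## 1 Introduction

Many security requirements compare several executions of a system and are therefore hyperproperties [10]. Logics such as HyperLTL and HyperCTL\* [9] specify them by quantifying over paths. The logic HyperATL\* of Beutner and Finkbeiner [3, 4] obtains these paths from games, in the style of alternating-time temporal logic [2].

There are two ways to combine its quantifiers. In $\langle\langle A\rangle\rangle\pi_1.\langle\langle B\rangle\rangle\pi_2.\,\varphi$, the first game is played to its end before the second begins. In $[\langle\langle A\rangle\rangle\pi_1.\langle\langle B\rangle\rangle\pi_2]\,\varphi$, both games advance together. The second form, *parallel composition*, underlies the encodings of simulation security and of asynchronous hyperproperties in [3].

In this paper, we ask whether the number of copies in a bracket can be reduced. We call the largest such number the *width* of a formula. A bracket of width $k$ makes the model checker work on a $k$-fold product of the system, so it would be useful to replace wide brackets by narrow ones. A narrow formula may still bind any number of paths, and nesting lets it define properties of arbitrarily high elementary complexity [4]. A single fixed bracket around an LTL body is checkable in polynomial time. Complexity therefore gives no reason why the replacement should fail.

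**A Strict Hierarchy.** Consider an agent $\xi$ who runs $n$ instances of a system against an environment and wants their outputs to coincide:

$$\mathit{Agree}_n := [\langle\langle \xi\rangle\rangle\pi_1\cdots\langle\langle \xi\rangle\rangle\pi_n]\ \Box\bigwedge_{i<n}(o_{\pi_i}\leftrightarrow o_{\pi_{i+1}}).$$

We show that no formula of width less than $n$ is equivalent to $\mathit{Agree}_n$, even if copies may be shifted in time. We turn such a formula into a short communication protocol for $n$ players, each of whom sees all but one part of the system. In contrast, $\mathit{Agree}_n$ encodes set disjointness over a very large universe.

**Simulation-based Non-Interference.** Beutner and Finkbeiner express simulation security with two copies, one of them shifted. We show that width one does not suffice, whatever the shifts. In particular, the property is not expressible in HyperCTL\*. Their result also does not extend from simulations to bisimulations, at any width.

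**Asynchronous Scheduling.** To model asynchrony, [3] adds a scheduler that can pause the system. A formula can then pause a copy for arbitrarily long while it reads other paths, and the protocol argument breaks down. We give a second construction that separates widths one and two in this setting. It treats a single game as a program with boundedly many registers and applies a pebbling argument. We do not know whether the higher levels remain distinct with the scheduler.

**Contributions.** All results are unconditional and concern finite systems.

- Without the scheduler, $\mathit{Agree}_n$ needs width $n$, so the width hierarchy is strict (Theorem 7).
- Without the scheduler, simulation security needs width two (Theorem 9).
- With or without the scheduler, bisimulation security is not expressible (Theorem 10).
- Some formula of width two has no equivalent of width one, even with the scheduler (Theorem 13).

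## 2 Preliminaries

**Game Structures.** A game structure $\mathcal G$ has finite sets of states, agents and moves, an initial state $s_0$, and a labelling of states by sets of propositions. A state and one move per agent determine the next state. Each agent is assigned a *stage* and sees the moves made in earlier stages of the same round. When we say that an agent chooses among certain options, its remaining moves duplicate one of them. A structure is *turn-based* if in each state at most one agent affects the successor.

**HyperATL\*.** We use the grammar

$$\varphi ::= a_\pi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,\mathcal U\,\varphi\mid[\langle\langle A_1\rangle\rangle^{d_1}\pi_1\cdots\langle\langle A_k\rangle\rangle^{d_k}\pi_k]\,\varphi .$$

The $A_i$ are sets of agents, and the $d_i\in\mathbb N$ are *shifts*, omitted when zero. A formula of the last kind is a *block*. The *width* of a formula is the largest $k$ in its blocks, and its *depth* is the nesting depth of blocks. Blocks with $k=1$ are ordinary strategy quantifiers.

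Atoms, Boolean connectives and temporal operators are evaluated synchronously on an assignment of paths. To interpret shifts, we add for every state $s$ and $i\geq1$ a dummy state $(s,i)$. It has the empty label and moves to $(s,i-1)$, where $(s,0)=s$. We call $s$ the *base* of $(s,i)$.

A block *starts at* the base $s$ of the current state of the most recently bound path, or at $s=s_0$ if there is none. Copy $i$ begins in $(s,d_i)$. Each round proceeds stage by stage. Within a stage, the *coalition* first fixes, in each copy $i$, the moves of the agents of that stage in $A_i$. The *opponent* then fixes the moves of the remaining agents of that stage. The block holds if the coalition has a strategy all of whose outcomes, bound to $\pi_1,\dots,\pi_k$, satisfy the body.

With all shifts zero, this is the logic of [3]. Their quantification over shifted structures is the case of blocks that start at $s_0$. We let strategies remember moves as well as states. This adds no power, since one can inductively fix one consistent move history for each consistent state history.

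**Stuttering.** The structure $\mathcal G_{\mathit{stut}}$ of [3] has states $(s,b)$ with $b\in\{0,1\}$, initial state $(s_0,0)$, and an additional agent $\mathit{sched}$ in a new last stage. Suppose the other agents select the successor $s'$ of $s$. Then $\mathit{sched}$ chooses between $(s',0)$ and $(s,1)$. The bit $b$ is visible as a proposition $\mathit{stut}$.

A closed formula $\varphi$ *expresses* a property if $\mathcal G\models\varphi$ holds exactly for the structures $\mathcal G$ with that property. It expresses the property *with the scheduler* if the same is true of $\mathcal G_{\mathit{stut}}\models\varphi$. The second notion includes the first: give $\mathit{sched}$ to the coalition and forbid stuttering.

**Automata.** We abbreviate deterministic parity automaton by DPA. A run is accepting if the least colour seen infinitely often is even.

**Theorem 1** (see [13]). *Alternating parity word automata are closed under Boolean and temporal operators at polynomial cost, and can be converted into DPAs at doubly exponential cost. Two $\omega$-regular languages with the same ultimately periodic words are equal.*

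**Proposition 2** ([3, Sec. 5 and its appendix]). *Let the winning condition of a $k$-copy game be given by a DPA that reads an outer word together with the states of the copies. There is an alternating parity automaton whose states are pairs $(\bar s,q)$ of a state tuple and a DPA state, and whose transitions follow one round of the game. From $(\bar s,q)$ it accepts exactly the outer words for which the coalition wins.*

**Communication.** In the number-on-the-forehead model [8], $n$ players compute a function of inputs $X_1,\dots,X_n$ by broadcasting bits. Player $i$ sees every input except $X_i$. All our protocols are deterministic. For $n=2$, testing two elements of a set $V$ for equality takes at least $\log_2|V|$ bits.

**Theorem 3** (Rao and Yehudayoff [19]). *Deciding whether sets $X_1,\dots,X_n\subseteq V$ have a common element takes $\Omega(|V|/4^n)$ bits.*

## 3 The Width Hierarchy

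In this section we convert narrow formulas into protocols and then construct systems on which $\mathit{Agree}_n$ has no short protocol.

### 3.1 From Formulas to Protocols

**Definition 4.** An *$n$-split family* consists of structures $\mathcal G_{D,h}(X_1,\dots,X_n)$ with fixed agents, stages and propositions, indexed by $D,h\ge1$ and inputs $X_i$, such that:

1. The initial state $r$ has no incoming transition. The other states form $n$ parts, each closed under transitions. Part $i$ depends only on $D$, $h$ and $X_i$.
2. The states, labels and transitions of the first $D$ rounds from $r$ do not depend on the inputs. The number of these states does not depend on $h$.
3. Every path, from any state, enters within $\ell=O(D+h)$ steps a set $C$ that is closed under transitions. The size of $C$ is bounded over the family.

A function is *elementarily bounded* if it is bounded by a tower of exponentials of fixed height.

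**Lemma 5.** *Fix an $n$-split family and a formula $\varphi$ of width less than $n$. For some $D$, the players can decide $\mathcal G_{D,h}(X_1,\dots,X_n)\models\varphi$ with a number of bits that is elementarily bounded in $h$.*

Fewer than $n$ copies always leave some part unvisited, so some player can solve the game. The outcome still depends on the outer paths, and the player therefore announces an automaton over their traces. By condition 3, this automaton can be bounded in terms of $\ell$, however many states the system has. The proof is in Appendix A.

### 3.2 A Lower Bound for Agreement

Let $V_0=\{1,2,3,4\}$, and let $V_{j+1}$ consist of the subsets of $V_j$ of size $\lfloor|V_j|/2\rfloor$. The sizes are $4,6,20,184756,\dots$ and satisfy $|V_{j+1}|\ge2^{\lfloor|V_j|/2\rfloor}$. Hence neither $|V_h|$ nor $\log|V_h|$ is elementarily bounded.

For $X_1,\dots,X_n\subseteq V_h$ we define a structure with agents $\xi,\zeta$ in one stage and a single proposition $o$. Each part has its own chain $t_{n+4}\to\dots\to t_1\to t_0$. The state $t_0$ has a self-loop, and only the states $t_0$ satisfy $o$. We identify $a\in V_0$ with $t_a$. Play proceeds as follows.

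- At $r$, agent $\zeta$ chooses a part $i$. The play then follows a corridor of $D$ states.
- At the end of the corridor, $\xi$ either *exits* to some $t_m$ with $m\in\{1,\dots,n\}\setminus\{i\}$, or moves to some $x\in X_i$.
- From $x\in V_{j+1}$, the play reaches a member of $x$ in two rounds. In part 1, $\zeta$ chooses the member in the first round, and the second round is idle. In the other parts, the first round is idle, and $\xi$ chooses the member in the second.

This is an $n$-split family, with $C$ the union of the chains.

**Lemma 6.** *For $h\ge n$, this structure satisfies $\mathit{Agree}_n$ if and only if $X_1\cap\dots\cap X_n\ne\emptyset$.*

*Proof.* If no copy enters some part $m$, the coalition wins by exiting to $t_m$ in all copies. Otherwise each part contains exactly one copy.

An exit produces $o$ earlier than any other choice. So if one copy exits, agreement requires all copies to exit to the same $t_m$, which the copy in part $m$ cannot do. The coalition must therefore choose elements $x_i\in X_i$.

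We claim that it wins from $x_1,\dots,x_n\in V_j$ exactly if these elements are equal. This is clear for $j=0$. At a higher level, by induction, it wins exactly if every member of $x_1$ belongs to every $x_i$. As the sets have the same size, this means that they are equal. ∎

**Theorem 7.** *For $n\ge2$, no formula of width less than $n$ expresses $\mathit{Agree}_n$ without the scheduler. This holds already on turn-based structures with two agents and one proposition whose only cycles are self-loops on sinks.*

*Proof.* By Lemmas 5 and 6, such a formula gives a protocol for disjointness over $V_h$ whose cost is elementarily bounded in $h$. This contradicts Theorem 3. ∎

## 4 Simulation-based Non-Interference

Following [3], we model a reactive system by agents $\xi_H,\xi_L,\xi_N$ for high inputs, low inputs and non-determinism. Inputs are recorded in the label of the next state. A system is *input-total* if all inputs are always available.

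A *security simulation* is a relation $R$ on states such that $sRt$ implies two conditions. First, $s$ and $t$ have the same outputs. Second, for every successor $s'$ of $s$ and every high input $i$, there is a successor $t'$ of $t$ with high input $i$, the same low input as $s'$, and $s'Rt'$.

A system is *simulation secure* if some security simulation contains $(s_0,s_0)$. Beutner and Finkbeiner express this property of input-total systems with width two [3, Sec. 4.1]. In the spirit of bisimulation-based definitions such as [20], we call a system *bisimulation secure* if some symmetric security simulation contains $(s_0,s_0)$.

Both lower bounds use the following systems. Take a finite graph in which every node has an output bit and a successor, and two nodes $u,v$. The system $\mathcal P(u,v)$ has an unlabelled initial state $r$ and states $(w,i)$, where $w$ is a node that determines the output and $i$ is the last high input bit.

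- From $r$, input 0 leads to $(u,0)$ and input 1 leads to $(v,1)$.
- From $(w,i)$, agent $\xi_N$ chooses a successor of $w$ and $\xi_H$ chooses the new bit.

There are no low inputs, and the stages are arbitrary. The system is input-total.

**Lemma 8.** *$\mathcal P(u,v)$ is simulation secure if and only if $u$ and $v$ simulate each other. It is bisimulation secure if and only if they are bisimilar.*

*Proof.* A security simulation containing $(r,r)$ relates $(u,0)$ and $(v,1)$ in both directions. Its projection to nodes is a simulation, and the projection is symmetric if the original relation is. Conversely, take similarity or bisimilarity on nodes, lift it to states by ignoring the input bits, and add $(r,r)$. ∎

**Theorem 9.** *No formula of width one expresses simulation security of input-total systems without the scheduler.*

*Proof.* Consider the graph in which each set in $V_1\cup\dots\cup V_h$ points to its members, and each $a\in V_0$ is the state $t_a$ of a chain as in Section 3.2. By induction on the level, an element of $V_j$ simulates no other element of $V_j$.

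For $x,y\in V_h$, take two disjoint copies of this graph. Let $u$ begin a corridor of $D$ nodes leading to $x$ in the first copy, and let $v$ begin one leading to $y$ in the second. The systems $\mathcal P(u,v)$ form a 2-split family. By Lemma 8 they are simulation secure exactly if $x=y$. A formula of width one would, by Lemma 5, give an elementary bound on $\log_2|V_h|$. ∎

**Theorem 10.** *No formula of any width expresses bisimulation security of input-total systems, even with the scheduler.*

In a bisimulation game the attacker can switch sides arbitrarily often. In a block, each agent of each copy belongs to one player throughout, so a formula can switch sides only by opening another block. Appendix B turns this observation into a proof.

## 5 Parallel Composition vs. Asynchronous Scheduling

Condition 3 of Definition 4 fails once a scheduler can pause the system. In this section we construct systems on which one copy cannot tell distant states apart, however long it is paused, while two copies can.

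### 5.1 A Leapfrog Game

Fix a sequence $W_0,W_1,\dots$ in which $W_0$ consists of four atoms and $W_{i+1}$ consists of two-element subsets of $W_i$. We require $|W_i|\ge4$ for all $i$. We also require arbitrarily long intervals of indices $i$ for which the members of $W_i$ are pairwise disjoint.

Such a sequence exists. For $m=1,2,\dots$ in turn, repeatedly take all pairs until there are at least $2^{m+2}$ elements, and then take a maximum matching $m$ times. The elements of $W_i$ are the *nodes of level $i$*. We write $U_N=W_0\cup\dots\cup W_N$.

For $N\geq2$, $x\in W_N$ and $y\in W_{N-1}$, the structure $\mathcal H_N(x,y)$ has agents $\xi,\zeta$ in one stage and states $U_N\times\{\mathit{init},\mathit{act},\mathit{idle}\}$. The second component is the *phase*. The label shows the phase, and it shows the node if that node is in $U_1$. The initial state is a fixed atom in phase $\mathit{init}$.

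- From $(z,\mathit{init})$, agent $\xi$ chooses $(x,\mathit{act})$ or $(y,\mathit{idle})$.
- From $(z,\mathit{idle})$, the play moves to $(z,\mathit{act})$.
- From $(z,\mathit{act})$, agent $\xi$ chooses a triple $(z_1,z_2,z_3)$ of nodes and $\zeta$ chooses an index $i$. The next state is $(z_i,\mathit{idle})$. The *offer* $\{z_1,z_2,z_3\}$ must either be a member of $z$ or have three elements.

Let $\mathit{goal}$ be the propositional formula saying that one copy is active at a node of $W_1$ and the other is idle at a member of that node. Define

$$\mathit{Leap}:=[\langle\langle\xi\rangle\rangle\pi_1.\langle\langle\xi\rangle\rangle\pi_2]\ \bigcirc(\mathit{act}_{\pi_1}\wedge\mathit{idle}_{\pi_2})\wedge\Diamond\mathit{goal}.$$

**Lemma 11.** *$\mathcal H_N(x,y)\models\mathit{Leap}$ if and only if $y\in x$.*

*Proof.* Write $(s,t)$ for the nodes of the active and the idle copy. The coalition must begin by moving to $(x,y)$. Each further round leads from $(s,t)$ to $(t,z)$, where the opponent picks $z$ from the offer.

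If $t\in s$ and $s\notin W_1$, the coalition offers $t$. This preserves membership and lowers the level, so $\mathit{goal}$ is eventually reached.

If $t\notin s$, every offer is a pair different from $t$ or has three elements. Since $t$ has at most two members, the opponent can pick $z\notin t$. Thus $\mathit{goal}$ never holds. ∎

### 5.2 One Copy as a Register Program

In a single active copy, $\xi$ can force the next node into $Y\subseteq U_N$ exactly from the nodes in

$$f(Y)=\begin{cases}U_N&\text{if }|Y|\ge3,\\ \{z\in U_N\mid Y\in z\}&\text{if }|Y|=2,\\ \emptyset&\text{otherwise.}\end{cases}$$

The three-element offers are useless in the two-copy game. For one copy, they erase all information about any set with more than two nodes.

A *$(j,R)$-program* has $R$ registers holding subsets of $U_N$, all initially empty. It is a finite sequence of instructions of four kinds, where $X,Y$ are registers:

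1. Set $X$ to a Boolean combination of registers.
2. Set $X:=\{v\}$ for a constant $v\in U_j$.
3. Set $X:=f(Y)$.
4. Set $X:=U_N$ if a test succeeds and $X:=\emptyset$ otherwise. The tests are $Y\ne\emptyset$, $x\in Y$ and $y\in Y$.

Here $x,y$ refer to the parameters of the structure on which the program runs. Let $\alpha_J$ fix every node in $U_J$ and map all higher nodes to a symbol $*$.

**Lemma 12.** *For all $j,R$ there is $J\ge j$ with the following property. When a $(j,R)$-program runs on $\mathcal H_N(x,y)$ with $N\ge J+2$, every register always contains all or none of the nodes above level $J$, and its image under $\alpha_J$ does not depend on $N,x,y$.*

The bound $J$ does not depend on the length of the program. This matters because an outer path can drive an arbitrarily long computation. Solving a one-copy game on an ultimately periodic outer word takes a number of registers that depends only on the winning condition. Induction over the formula then gives:

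**Theorem 13.** *No formula of width one expresses the property $\mathcal G\models\mathit{Leap}$, even with the scheduler.*

Both proofs are in Appendix C.

## 6 Related Work

**Expressiveness of Hyperlogics.** Beutner and Finkbeiner prove complexity lower bounds for HyperATL\* that grow with the number of nested quantifiers [3, 4]. These do not address the size of a bracket. Later work uses the logic without brackets [5, 6], which our results show to be a proper fragment. Separations among non-strategic hyperlogics and epistemic logics appear in [7, 11]. We know of no earlier lower bound on width.

**Arity Hierarchies.** The closest results are Lange's arity hierarchy for the polyadic $\mu$-calculus [16] and Grohe's for fixed-point logics [14]. Lange bounds the total number of states that a formula tracks, and separates arities at each level of fixpoint alternation by diagonalisation. Grohe works on general finite structures with first-order quantification. In our setting the formulas quantify over arbitrarily many infinite paths, and only the number of simultaneously played copies is bounded.

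**Techniques.** Communication arguments over nested sets were used to prove inexpressibility by Abiteboul, Herr and Van den Bussche [1] and by Neven, Schwentick and Vianu [17]. Section 3 adapts this idea to several players who exchange automata. The relations in Appendix B, and the fact that each is coarser than bisimilarity, are due to Groote and Vaandrager [15]. The last step in the proof of Lemma 12 is the classical pebbling bound for binary trees [18].

## 7 Conclusion

Each additional copy in a parallel composition increases the expressiveness of HyperATL\*, and neither nesting nor shifting compensates for it. Without the scheduler, the two-copy encoding of simulation security has optimal width. With the scheduler, parallel composition remains necessary and bisimulation security remains inexpressible. It is open whether the whole hierarchy stays strict with the scheduler, and whether the scheduler permits a width-one encoding of simulation security.

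## References

1. S. Abiteboul, L. Herr, J. Van den Bussche. Temporal connectives versus explicit timestamps to query temporal databases. *J. Comput. Syst. Sci.* 58, 1999.
2. R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49, 2002.
3. R. Beutner, B. Finkbeiner. A temporal logic for strategic hyperproperties. CONCUR 2021. arXiv:2107.02509.
4. R. Beutner, B. Finkbeiner. HyperATL\*: A logic for hyperproperties in multi-agent systems. *Log. Methods Comput. Sci.* 19, 2023.
5. R. Beutner, B. Finkbeiner. On alternating-time temporal logic, hyperproperties, and strategy sharing. AAAI 2024.
6. R. Beutner, B. Finkbeiner. Hyper strategy logic. AAMAS 2024.
7. L. Bozzelli, B. Maubert, S. Pinchinat. Unifying hyper and epistemic temporal logics. FoSSaCS 2015.
8. A. K. Chandra, M. L. Furst, R. J. Lipton. Multi-party protocols. STOC 1983.
9. M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, C. Sánchez. Temporal logics for hyperproperties. POST 2014.
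10. M. R. Clarkson, F. B. Schneider. Hyperproperties. *J. Comput. Secur.* 18, 2010.
11. N. Coenen, B. Finkbeiner, C. Hahn, J. Hofmann. The hierarchy of hyperlogics. LICS 2019.
12. E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.
13. E. Grädel, W. Thomas, T. Wilke, editors. *Automata, Logics, and Infinite Games.* LNCS 2500, 2002.
14. M. Grohe. Arity hierarchies. *Ann. Pure Appl. Logic* 82, 1996.
15. J. F. Groote, F. Vaandrager. Structured operational semantics and bisimulation as a congruence. *Inf. Comput.* 100, 1992.
16. M. Lange. The arity hierarchy in the polyadic $\mu$-calculus. FICS 2015.
17. F. Neven, T. Schwentick, V. Vianu. Finite state machines for strings over infinite alphabets. *ACM Trans. Comput. Log.* 5, 2004.
18. M. S. Paterson, C. E. Hewitt. Comparative schematology. Project MAC Conference on Concurrent Systems and Parallel Computation, 1970.
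19. A. Rao, A. Yehudayoff. Simplified lower bounds on the multiparty communication complexity of disjointness. CCC 2015.
20. A. Sabelfeld, D. Sands. Probabilistic noninterference for multi-threaded programs. CSFW 2000.

## A Additional Material for Section 3

**Restatement of Lemma 5.** *Fix an $n$-split family and a formula $\varphi$ of width less than $n$. For some $D$, the players can decide $\mathcal G_{D,h}(X_1,\dots,X_n)\models\varphi$ with a number of bits that is elementarily bounded in $h$.*

*Proof.* Choose $D$ larger than every shift in $\varphi$. Call a quantity *small* if it is elementarily bounded in $h$, uniformly in the inputs.

Outer paths affect a block only through their label sequences and the state at which the block starts. For a block $\chi$ and a state $s$, let $L(\chi,s)$ be the set of tuples of label sequences, one for each outer variable, for which $\chi$ holds when started at $s$. We read these tuples as words over a fixed alphabet.

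*Step 1: Every $L(\chi,s)$ has a small DPA.* We use induction on depth. Let $\chi$ have $k$ copies and body $\psi$. The *type* of a state with base $s'$ consists of its label and the languages $L(\chi',s')$ for the outermost blocks $\chi'$ of $\psi$. These languages have small DPAs, so the number of types is small.

Consider words whose letters give the outer labels and the types of the $k$ copies. A small automaton checks $\chi'$ on such a word. It reads the relevant language from the type of $\pi_k$ in the first letter and runs the DPA of that language on the labels. By Theorem 1, $\psi$ has a small DPA, with state set $Q$, say.

Apply Proposition 2, using dummy states with counters below $D$. From any state, after $\ell+D$ letters, the alternating automaton can only be in $C^k\times Q$, and it stays there. The language of any of its states therefore has the form

$$\bigcup_{|u|=\ell+D}u\cdot K_u,$$

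where each $K_u$ is a positive Boolean combination of languages of states in $C^k\times Q$. Such a language is recognised by an alternating automaton that stores the prefix $u$ and then enters $C^k\times Q$. It has a small number of states, so it has a small equivalent DPA. This applies in particular to $L(\chi,s)$.

*Step 2: The protocol.* Let $\rho$ be a history of state tuples for the first $D$ rounds of $\chi$ started at $r$. Let $L_\rho(\chi)$ be the set of outer words for which the coalition wins the game that continues $\rho$. The first $D$ outer letters and $\rho$ determine the state reached in the alternating automaton. By Step 1, $L_\rho(\chi)$ has a small DPA.

The players treat the blocks from the inside out. When they reach $\chi$, all of them know $L(\chi',r)$ for every inner block $\chi'$.

At the end of a history $\rho$, every copy has left $r$ and entered a part. Since $k<n$, some part is unoccupied. Let $i$ be the least such part. Player $i$ knows all states that can occur in continuations of $\rho$. She also knows their types, because a block started inside a part depends only on that part. The types of $r$ and its dummy states are known to everyone. She can therefore determine $L_\rho(\chi)$, and she broadcasts a small DPA for it.

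The coalition wins from $r$ exactly if it can force, in $D$ rounds, a history from which it wins. These rounds do not depend on the inputs. So once the automata for all $\rho$ are broadcast, everyone knows $L(\chi,r)$.

The number of messages does not depend on $h$, and each has small length. At the end, the languages of the outermost blocks determine whether $\varphi$ holds. ∎

## B Additional Material for Section 4

**Restatement of Theorem 10.** *No formula of any width expresses bisimulation security of input-total systems, even with the scheduler.*

*Proof.* On the nodes of a graph, let $\sim_0$ be equality of outputs. Let $\preceq_{m+1}$ be the largest simulation contained in $\sim_m$, and let $\sim_{m+1}$ be its intersection with its converse. These relations are reflexive and decrease with $m$. Moreover, $u\preceq_{m+1}v$ holds exactly if $u\sim_m v$ and every successor of $u$ is $\preceq_{m+1}$-below a successor of $v$.

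*The example.* Take sinks $z,z'$ with self-loops, and edges

$$a_0\to z,\qquad b_0\to z,z',\qquad a_{m+1}\to b_m,\qquad b_{m+1}\to a_m,b_m .$$

Only $z'$ has output 1. The nodes $a_0$ and $b_0$ are not bisimilar. Inductively, neither are $a_{m+1}$ and $b_{m+1}$, because the edge to $a_m$ cannot be matched.

We claim that $a_m\preceq_{m+1}b_m$. This is clear for $m=0$. Assume it for $m$, and suppose that $a_{m+1}\sim_j b_{m+1}$, which holds for $j=0$. Then $a_{m+1}\preceq_{j+1}b_{m+1}$, since the only successor of the first node is also a successor of the second. If $j\le m$, the converse holds as well, since $a_m,b_m\preceq_{j+1}b_m$. Induction on $j$ gives $a_{m+1}\preceq_{m+2}b_{m+1}$.

Now let $\varphi$ have depth $M$, and keep the nodes with index at most $M$. We have $a_M\sim_M b_M$. By Lemma 8, $\mathcal P(b_M,b_M)$ is bisimulation secure and $\mathcal P(a_M,b_M)$ is not. We show that their stuttered versions agree on $\varphi$.

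*Transfer of strategies.* Extend the relations of index at most $M$ to states of the two systems. We regard the two roots as related, and we require input bits, stutter bits and dummy counters to be equal. We prove by induction on $m\le M$ that pointwise $\sim_m$-related assignments satisfy the same formulas of depth at most $m$. Only blocks need an argument.

Consider a block of depth at most $m+1$, started at $\sim_{m+1}$-related states. Suppose the coalition wins in one system. It plays in the other system while maintaining a *shadow* play that follows the winning strategy. In copy $i$ it maintains

- $\mathit{shadow}\preceq_{m+1}\mathit{actual}$ if $\xi_N\in A_i$, and
- $\mathit{actual}\preceq_{m+1}\mathit{shadow}$ otherwise.

Coalition moves pass from the shadow to the actual play, and opponent moves pass in the other direction. A move of $\xi_N$ is replaced by a matching move given by the simulation. All other moves are copied. The replacement depends only on the move and the two current nodes, so it respects the stages.

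At the roots, equal inputs lead to $\sim_M$-related nodes. Pauses and dummy steps occur in both plays together. The invariant is thus preserved, and the outcomes are pointwise $\sim_m$-related. By induction, the actual outcome satisfies the body. ∎

## C Additional Material for Section 5

### C.1 The Pebbling Argument

**Restatement of Lemma 12.** *For all $j,R$ there is $J\ge j$ such that, for $N\ge J+2$, every register of a $(j,R)$-program always contains all or none of the nodes above level $J$, and its image under $\alpha_J$ does not depend on $N,x,y$.*

*Proof.* Put $m=2^{R+1}$. Choose $b>j$ and $J=b+2m+1$ such that the members of $W_i$ are pairwise disjoint whenever $b<i\le J$.

The *signature* of a node is the set of registers containing it. A node is *rare* if at most two nodes have its signature. An instruction *touches* $z$ if it loads the constant $\{z\}$, or if it applies $f$ to a set $Y\in z$. In the latter case both members of $Y$ are rare just before the instruction. Two nodes with equal signatures keep equal signatures unless one of them is touched.

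We show that no node above level $J$ is ever touched. Suppose instruction $T+1$ is the first to do so. Consider the times $0,\dots,T$, where time $t$ follows instruction $t$.

At each of these times, the nodes not yet touched share a signature, and there are at least four of them. So every rare node has been touched. Instruction $T+1$ applies $f$ to a pair of nodes of level at least $J-1$. They are rare at time $T$, so their level is at most $J$.

Call $z$ *live* at time $t$ if it is rare at some time $t'\in[t,T]$ and is not touched by instructions $t+1,\dots,t'$. Then:

- **(a)** No node is live at time 0, and rare nodes are live.
- **(b)** A node that is live at time $t$ but not at time $t-1$ is touched by instruction $t$.
- **(c)** At most $m$ nodes are live at any time.

For (c), suppose three live nodes share a signature. They still share one at the earliest of their three witnessing times $t'$, where one of them is rare. This is impossible. Hence each of the $2^R$ signatures has at most two live nodes.

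The *cone* of a node consists of the node and its iterated members of level at least $b$. Distinct nodes of the same level in $[b,J]$ have disjoint cones.

*Claim.* Let $z$ have level in $[b+2i,J]$. Suppose its cone has no live node at time $t_0$, and $z$ is live at time $t_1>t_0$. Then the cone has at least $i+1$ live nodes at some time in $(t_0,t_1]$.

The case $i=0$ is immediate. For $i>0$, by (b) some instruction $t\in(t_0,t_1]$ touches $z$. As $z\notin U_j$, it applies $f$ to a pair $\{u,u'\}\in z$. Both $u$ and $u'$ are live at time $t-1$.

Let $\tau$ and $\tau'$ be the last times in $[t_0,t-1]$ at which the cones of $u$ and $u'$, respectively, have no live node. Assume $\tau\le\tau'$. By induction, the cone of $u'$ has at least $i$ live nodes at some time in $(\tau',t-1]$. At that time the cone of $u$ contains one more. This proves the claim.

A node of level $J-1$ or $J$ is live at time $T$. By (a) and the claim, $m+1$ nodes are live at some time, contradicting (c).

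The lemma now follows by induction on the instructions. Boolean operations and constants clearly preserve its assertion. Tests do so because $x$ and $y$ lie above level $J$. For $f(Y)$ there are two cases. If $Y$ contains all nodes above level $J$, then $f(Y)=U_N$. Otherwise $Y$ is the same subset of $U_J$ in every structure. If that subset is a pair, then $f(Y)\subseteq U_J$, since no higher node is touched. ∎

### C.2 Lower Bound Proof

**Restatement of Theorem 13.** *No formula of width one expresses the property $\mathcal G\models\mathit{Leap}$, even with the scheduler.*

*Proof.* Fix a formula $\varphi$ of width one. Extend $\alpha_J$ to states and assignments by keeping phases, stutter bits and dummy counters. The counters are bounded by the shifts in $\varphi$, so there are finitely many abstract states. We prove the following by induction on subformulas $\psi$.

> **(∗)** There are $J\ge1$ and an $\omega$-regular language $K$ such that, in every $\mathcal H_N(x,y)_{\mathit{stut}}$ with $N\ge J+2$, an assignment $\Pi$ satisfies $\psi$ exactly if $\alpha_J(\Pi)\in K$.

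For the closed formula $\varphi$, this says that its truth value does not depend on $x,y$ once $N$ is large. Every $x\in W_N$ has both members and non-members in $W_{N-1}$, so the theorem follows from Lemma 11.

Atoms satisfy (∗) with $J=1$. The level $J$ can always be increased, and $\omega$-regular languages are closed under Boolean and temporal operators. It remains to treat $\psi=[\langle\langle A\rangle\rangle^d\pi]\,\psi'$.

Let (∗) hold for $\psi'$ with level $j$, and take a DPA for its language with states $Q$ and colours $0,\dots,c$. For a non-dummy state $s$ and $q\in Q$, let $\mathit{Win}(s,q)$ be the set of abstract outer words for which the coalition wins from $(s,q)$. In each structure this language is $\omega$-regular by Proposition 2. We show that, for a suitable $J$, it depends only on $\alpha_J(s)$ and $q$, and not on the structure.

*One round.* Represent a set of states by sets $Z_{p,e}\subseteq U_N$, one for each phase $p$ and stutter bit $e$. The effect of pausing does not depend on the other moves. So the nodes from which the coalition can force the next state into this set, starting in phase $p$, form

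$$\mathit{Go}_p\cup Z_{p,1}\ \text{ if }\mathit{sched}\in A,\qquad \mathit{Go}_p\cap Z_{p,1}\ \text{ otherwise.}$$

The sets $\mathit{Go}_p$ are as follows.

- $\mathit{Go}_{\mathit{idle}}=Z_{\mathit{act},0}$.
- If $\xi\in A$ and $\zeta\notin A$, then $\mathit{Go}_{\mathit{act}}=f(Z_{\mathit{idle},0})$. If both agents are in $A$, it is the result of the test $Z_{\mathit{idle},0}\ne\emptyset$. If $\xi\notin A$, it is the result of the test $Z_{\mathit{idle},0}=U_N$, because the opponent can place any node at the chosen index.
- $\mathit{Go}_{\mathit{init}}$ combines the tests $x\in Z_{\mathit{act},0}$ and $y\in Z_{\mathit{idle},0}$, disjunctively if $\xi\in A$ and conjunctively otherwise.

The DPA sees the current node $z$ only through $\alpha_j(z)$, so its transition is a case distinction on constants from $U_j$. Hence, for each outer letter, a program computes the one-round predecessor of a set of positions $(s,q)$. The number of registers depends only on $j$ and the DPA.

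*Ultimately periodic words.* Fix an outer word $uv^\omega$. For sets of positions $Z_0,\dots,Z_c$, let $F(Z_0,\dots,Z_c)$ contain the positions from which the coalition can force the following: after reading $v$, the play is in $Z_\gamma$, where $\gamma$ is the least colour seen during these $|v|$ rounds. By the fixpoint characterisation of parity games [12, 13], the winning positions for $v^\omega$ are

$$\nu Z_0.\,\mu Z_1.\,\nu Z_2\cdots\ F(Z_0,\dots,Z_c).$$

A program computes $F$ by working backwards through $v$. It keeps one set of positions for each value of the least colour seen so far, and it reuses the registers after each letter. It computes the nested fixpoint by iteration, keeping only the current value of each $Z_\gamma$. Finally, it works backwards through $u$. This is a $(j,R)$-program, where $R$ does not depend on $u$, $v$, the structure or the number of iterations.

Let $J$ be given by Lemma 12 for $j$ and $R$. Take two structures whose parameters $N$ are at least $J+2$. Iterate each fixpoint often enough to stabilise in both, so that the same program serves both. By Lemma 12, whether $uv^\omega\in\mathit{Win}(s,q)$ depends only on $\alpha_J(s)$ and $q$. By Theorem 1, the same is true of the whole language $\mathit{Win}(s,q)$.

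*The shift.* The word $\alpha_J(\Pi)$ determines $\alpha_J(s)$ for the state $s$ at which the block starts. To evaluate $\psi$, run the DPA on the first $d$ outer letters and the dummy states in front of $s$, reaching some state $q$. Then check whether the remaining outer word, abstracted by $\alpha_j$, lies in $\mathit{Win}(s,q)$. This is an $\omega$-regular condition on $\alpha_J(\Pi)$ that does not depend on the structure, which proves (∗). ∎
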